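# Solving Wasserstein Distributionally Robust MDPs at the Cost of Reading the Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein distributionally robust Markov decision process with $S$ states, $A$ actions and $N$ observed kernels is described by $NS^2A$ numbers. We compute an $\epsilon$-optimal policy in $\tilde O\big(NSA(S+A)+\mathrm{poly}(S,A)\big)$ arithmetic operations. The hidden factors are polylogarithmic in the dimensions, in $1/\epsilon$ and in the effective horizon. The bound holds for every Wasserstein type $p\in[1,\infty]$, every metric $\ell_q$ with $q\in[1,\infty]$, every radius and every discount factor. When $A=O(S)$, the term that grows with $N$ is the size of the input. We also show that this cannot be achieved by a few full sweeps over the data: for type 1 and the $\ell_\infty$ metric, methods that pass small summaries between sweeps need $\tilde\Omega(A^{1/3})$ sweeps.

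## 1 Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated, and a policy that is optimal for the estimate can be poor for the true kernel. Robust MDPs guard against a set of kernels [10, 14, 21]. Distributionally robust MDPs (DR-MDPs) guard against a set of distributions over kernels [22]. In the model of Yang [23], this set is a Wasserstein ball around the empirical distribution of $N$ observed kernels.

Grand-Clément and Kroer [7] studied how the cost of solving this model grows with $N$, $S$ and $A$. They gave a first-order method for six Wasserstein distances, of type $p$ and metric $\ell_q$ with
$$(p,q)\in\{(1,1),(2,2),(\infty,\infty),(1,\infty),(\infty,1),(\infty,2)\}.$$
The last three are the most tightly coupled, since the transport budget does not separate over actions. The methods we know for these models go through the data many times. The number of sweeps is polynomial in $1/\epsilon$, in $S$, or in the horizon $H=1/(1-\lambda)$, where $\lambda$ is the discount factor.

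| Method | Operations, up to logarithms |
|---|---|
| Value iteration with interior-point updates [7, 23] | $N^{3.5}S^{4.5}A^{3.5}H$ |
| First-order method [7], with $\lambda$ fixed | $NS^{3.5}A^{2.5}\epsilon^{-1.5}$ |
| Value iteration with fast updates [25] | at best $NS^2AH$ |
| Black-box contraction algorithm [16] | $\mathrm{poly}(S)$ Bellman updates |
| Theorem 5, all $p$ and $q$ | $NSA(S+A)+S^3(S+A)^3$ |
| Theorem 5, all $p$ and $q$ | $S^2A(NA+A^2+S)$ |

We ask whether the whole infinite-horizon problem can be solved to high accuracy at about the cost of reading the kernels.

**Our contributions**

*Nearly linear dependence on the data.* The answer is yes when $A=\tilde O(S)$, up to an additive term polynomial in $S$ and $A$ (Theorem 5). We make no assumption on the radii, the kernels or their mixing times. Relative to [7], the coefficient of $N$ drops by a factor $(SA/\epsilon)^{1.5}$, and the bound is polylogarithmic in $H$.

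*Cheap responses, and few of them.* A search over mixed actions, nested in a search over value vectors, asks nature for about $SA$ best responses per state. Each response reads $NSA$ numbers. We first reduce the DR-MDP to polylogarithmically many local problems that are nearly convex. In these problems, a response that earns half of the best advantage suffices, and it can be found in $\tilde O(NA)$ operations. We then run two cutting-plane methods against each other, which needs only $\tilde O(S+A)$ responses per state on average.

*A lower bound for full sweeps.* For $(p,q)=(1,\infty)$, polylogarithmically many sweeps with small summaries cannot solve the problem, however much computation is done between sweeps (Theorem 7). This bound is unconditional and holds at $\lambda=1/2$.

These are complexity results. The additive terms and the logarithmic factors are large, and we report no experiments.

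**Related works**

*Faster algorithms for robust MDPs.* The closest works are [7] and Yu et al. [25]. The latter compute one Bellman update in quasi-linear time for Wasserstein distances built on the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. Ho, Petrik and Wiesemann [8] give fast updates for a single nominal kernel. Strongly polynomial bounds are known for several $(s,a)$-rectangular models at a fixed discount factor [1, 26].

*Long horizons.* Fixed points of max-norm contractions can be found with polynomially many queries [3] and, by a recent result of OpenAI, in polynomial time [6, 16]. Suilen and Pérez [20] apply this to robust MDPs. Polynomial dependence on $\log H$ is therefore known, at the price of $\mathrm{poly}(S)$ Bellman updates. We use that result only in dimension $O(\log S)$.

*Techniques.* We borrow several ideas.

- For total-variation balls, nature sends mass to the worst state, and this limits the effect of the horizon [10, 18].
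- Entropic smoothing is classical [13], also in control problems [17].
- Sampling only the change from a reference value vector is the variance reduction of Sidford et al. [19].
- Refining piecewise-linear models around a current solution goes back at least to Hochbaum and Shanthikumar [9].
- Dong et al. [5] minimize a decomposable convex function with about one single-term oracle call per variable of each term. Lemma 12 reaches the same count by a different procedure, which tolerates our coarse responses.
- Our lower bound is related to those for parallel convex optimization [12] and streaming linear programming [2].

**Notation**

We write $\Delta(n)$ for the probability simplex, $\mathbf e$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Inequalities, maxima and minima of vectors are componentwise. For $\epsilon\in(0,1)$, let $L=\log(4NSAH/\epsilon)$. The notation $\tilde O$ hides factors $L^{O(1)}$, and $p,q$ are constants. We count operations on real numbers, including comparisons, exponentials, logarithms and uniform random draws. All accuracies below are at least $\exp(-L^{O(1)})$ and all magnitude bounds are at most $\exp(L^{O(1)})$, so $\tilde O$ absorbs their logarithms.

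## 2 Distributionally Robust MDP

There are $S$ states, $A$ actions, costs $c_{sa}\in[0,1]$ and a discount factor $\lambda\in(0,1)$. At each visit to a state $s$, the decision maker picks a mixed action and nature picks a distribution over $(\Delta(S))^A$ from an ambiguity set. The transition probabilities for that period are drawn from this distribution, so only its mean matters. With $\mathbb B_s$ the set of possible means, the Bellman operator is
$$F(v)_s=\min_{x\in\Delta(A)}\max_{y\in\mathbb B_s}\sum_a x_a\big(c_{sa}+\lambda y_a^\top v\big).\tag{1}$$
It is a monotone $\lambda$-contraction, with fixed point $v^*\in[0,H]^S$. This is the equation solved in [7]. Drawing the kernel once for all periods gives a different problem, which we do not consider.

A stationary policy is *$\epsilon$-optimal* if its worst-case value vector is at most $v^*+\epsilon\mathbf e$. A choice of distributions is *$\epsilon$-worst-case* if the MDP given by their means has optimal value at least $v^*-\epsilon\mathbf e$.

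### 2.1 Wasserstein Distributionally Robust MDP

The data are vectors $\hat y_{isa}\in\Delta(S)$ for $i=1,\dots,N$, with averages $\bar y_{sa}$. The ambiguity set at $s$ is the Wasserstein ball of type $p$, metric $\ell_q$ and radius $\theta_s\ge0$ around their empirical distribution. Define
$$\mathcal R_s=\Big\{\rho\in\mathbb R_+^{N\times A}:\ \big\|(\|\rho_i\|_q)_{i=1}^N\big\|_p\le N^{1/p}\theta_s\Big\}.$$
This set is convex and closed under decreasing entries. The set of means is [7, 23]
$$\mathbb B_s=\Big\{\Big(\tfrac1N\sum_i y_{ia}\Big)_a:\ y_{ia}\in\Delta(S),\ \big(\|y_{ia}-\hat y_{isa}\|_q\big)_{i,a}\in\mathcal R_s\Big\}.\tag{2}$$

**Computing an optimal policy.** Our algorithm uses two known results.

**Fact A** ([16, Theorem 8], as stated in [20, Theorem 10]). *Let $f:[-1,1]^n\to[-1,1]^n$ be a max-norm contraction with factor $1-2^{-b}$ that can be evaluated to any requested precision. A point within $2^{-j}$ of its fixed point can be found in $\mathrm{poly}(n+b+j)$ bit operations, counting all queries and answers but not the work of the evaluator.*

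**Fact B** (cutting planes [11]). *Given $n$ and $0<r<R$, there is a method that proposes points of $\mathbb R^n$ one at a time. Each point must be answered by a closed halfspace that does not contain it in its interior. The method stops after $O(n\log(nR/r))$ answers and $n^3\log^{O(1)}(nR/r)$ operations in expectation. At that time, the intersection of the answers with $[-R,R]^n$ contains no ball of radius $r$.*

The same method maximizes a Lipschitz concave function over a convex body [11]. In particular, it solves each linear program below with $\tilde O(n)$ variables and constraints to the required accuracy in $\tilde O(n^3)$ operations.

## 3 Stopping Games for Wasserstein DR-MDP

We value the mass that nature inserts separately from the mass that it removes. Freezing the value of the inserted mass gives a game in which nature can only stop the process.

**Moves and plans.** A *move* at $(i,s,a)$ is a pair $(k,g)$ of nonnegative vectors in $\mathbb R^S$ with $k\le\hat y_{isa}$ and $\mathbf e^\top k=\mathbf e^\top g$. Its *radius* is $\|(k,g)\|_q\le2$. A *plan* at $s$ is an array $z=(k_{ia},g_{ia})_{i,a}$ of moves whose matrix of radii lies in $\mathcal R_s$. The set $Z_s$ of plans is convex and compact, and contains $0$.

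Plans describe exactly the set (2), through $y_{ia}=\hat y_{isa}-k_{ia}+g_{ia}$. Indeed $\|g-k\|_q\le\|(k,g)\|_q$, with equality when $g$ and $k$ are the positive and negative parts of $y_{ia}-\hat y_{isa}$.

**The stopping game.** Fix stopping values $w\in[0,H]^S$ and a smoothing weight $\mu\in[0,50H]$. Put
$$\beta=\frac1{SH},\qquad\Lambda=\log(1+SH),\qquad\psi(r)=(r+\beta)\log(1+r/\beta)-r.$$
The function $\psi$ is convex, $\psi(0)=0$, and $0\le\psi'\le\Lambda$ on $[0,1]$. At a vector $u\in\mathbb R^S$, the *gain* of a move and the *advantage* of a plan are
$$\begin{aligned}\varphi(k,g;u)&=\lambda\Big(g^\top w-k^\top u-\mu\sum_j\psi(k_j)\Big),\\ \alpha_{sa}(z;u)&=c_{sa}+\lambda\bar y_{sa}^\top u-u_s+\frac1N\sum_i\varphi(k_{ia},g_{ia};u).\end{aligned}$$
We write $\alpha_s=(\alpha_{sa})_a$. The stopping probability is
$$\kappa_a(z)=1-\lambda+\frac\lambda N\sum_i\mathbf e^\top k_{ia}\ \ge\ \frac1H.$$
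The advantage is concave in $z$ and affine in $u$, and
$$\alpha_{sa}(z;u-r\mathbf e)=\alpha_{sa}(z;u)+r\,\kappa_a(z)\qquad(r\in\mathbb R).\tag{3}$$

The coefficients of $u$ in $u_s+\alpha_{sa}(z;u)$ are nonnegative and sum to at most $\lambda$. Hence
$$\Phi(u)_s=u_s+\max_{z\in Z_s}\min_a\alpha_{sa}(z;u)$$
is a monotone $\lambda$-contraction. Let $V_\mu(w)$ be its fixed point. For $\mu=0$ and $u=w$, the minimax theorem gives $\Phi(u)=F(u)$. Therefore $V_0(v^*)=v^*$.

Call $u$ a *subsolution* if $u\le\Phi(u)$, and a *supersolution* if $u\ge\Phi(u)$. Subsolutions lie below $V_\mu(w)$ and supersolutions lie above it. Since $0$ is a subsolution and $H\mathbf e$ is a supersolution, $V_\mu(w)\in[0,H]^S$.

A *witness* for $u$ at $s$ is a plan $z$ with $\alpha_s(z;u)\ge0$. The maximum of two subsolutions is a subsolution: at each state, keep the witness of the vector that is larger there.

**Improvement steps.** Let $\mu>0$ and $\delta=\mu/50$. An *improvement step* takes a subsolution $v\ge0$ with witnesses, such that $V_\mu(w)\le v+\delta\mathbf e$. It returns a subsolution $v^+\ge v$ with witnesses, such that $V_\mu(w)\le v^++\frac34\delta\mathbf e$. Section 4 implements this step.

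**Top averages.** Let $w_{(1)}\ge\dots\ge w_{(S)}$ be the sorted entries of $w$, and put $M(w)_j=\frac1j\sum_{r\le j}w_{(r)}$. For $m\in[0,H]^S$, let $C_m$ be the least concave nondecreasing function on $[0,S]$ with $C_m(0)\ge0$ and $C_m(j)\ge jm_j$ for all $j$. Define
$$W(m)_j=C_m(j)-C_m(j-1),\qquad\bar V(m)=V_0(W(m)).$$

Let $\mathcal J$ be the set of powers of two in $\{1,\dots,S\}$, and let $\underline j$ be the largest element of $\mathcal J$ that is at most $j$. For $h\in[0,H]^{\mathcal J}$, define a map of $[0,H]^S$ into itself by
$$\Gamma_h(m)_j=\frac1j\Big(\underline j\,h_{\underline j}+\sum_{r=\underline j+1}^{j}\bar V(m)_{(r)}\Big).$$
We will see that $\Gamma_h$ is a $\frac12$-contraction. Call its fixed point $m(h)$, and set
$$f(h)=\big(M(\bar V(m(h)))_j\big)_{j\in\mathcal J}.$$

> **Algorithm 1** Value computation for Wasserstein DR-MDP
>
> 1. Approximate the fixed point $h^*$ of $f$ by Fact A. To evaluate $f(h)$, iterate $\Gamma_h$, and compute each value of $V_0$ with EVALUATE.
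> 2. Return the corresponding approximation of $\bar V(m(h^*))$.
>
> EVALUATE$(w,\eta)$:
>
> 1. Set $v=0$, with zero witnesses, and $\mu=50H$.
> 2. While $(\Lambda+1)\mu>\eta$, apply an improvement step to $v$ and multiply $\mu$ by $1-1/(400\Lambda)$.
> 3. Return $v$.

**Theorem 1.** *For an accuracy $\zeta$, Algorithm 1 returns $v\in[0,H]^S$ with $\|v-v^*\|\le\zeta$. It uses $\tilde O(1)$ improvement steps and $\tilde O(S)$ other operations.*

The proof is in Appendix A.

**Remark 2.** The proof uses that permuting the inserted mass $g$ preserves the radius. It does not cover weighted norms or restricted supports.

## 4 Complexity for Wasserstein balls

It remains to implement an improvement step. Throughout, put
$$t=\frac\delta{100}=\frac{\delta^2}{2\mu}.$$

A *lottery* at $s$ is a finitely supported random array of moves whose matrix of expected radii lies in $\mathcal R_s$. We extend $\alpha_s$ and $\kappa_a$ to lotteries by taking expectations. A lottery is thus stored as one distribution for each $(i,a)$. Its mean is a plan, and by concavity that plan has at least the same advantages.

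**Responses of nature.** For a reference vector $v$, let $R_s(x)=\max_{z\in Z_s}x^\top\alpha_s(z;v)$.

**Proposition 3.** *Fix $w$, $\mu$, $v\in[0,H]^S$, a state $s$, a plan $z^0\in Z_s$ and an accuracy $\xi$. In $\tilde O(NSA)$ operations one can tabulate $\tilde O(1)$ moves for each $(i,a)$, after which each of the following takes $\tilde O(NA)$ operations.*

*(a) Given $x\in\Delta(A)$, find a lottery $z$ over tabulated moves with*
$$x^\top\alpha_s(z;v)\ge\tfrac12x^\top\alpha_s(z^0;v)+\tfrac12R_s(x)-\xi.$$

*(b) For $\mu>0$, given such a lottery, a vector $u$ with $\|u-v\|\le\delta$ and the numbers $\bar y_{sa}^\top u$, find $\tilde\alpha\in\mathbb R^A$ with*
$$\alpha_s(z;u)\le\tilde\alpha\le\alpha_s(z;u-t\mathbf e).$$
*The failure probability in (b) can be made any prescribed $\exp(-L^{O(1)})$.*

We call the lottery in (a) the *response* to $x$. The proof is in Appendix B.

**Using the responses.** An improvement step rests on three points.

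1. The entropy term makes the set of subsolutions near $v$ convex, up to a shift by $t\mathbf e$.
2. Each response gives a linear inequality that holds at a fixed target, about one third of the way from $v$ to $V_\mu(w)$.
3. One cutting-plane method searches for a subsolution, and a second searches for a proof that there is none. Their proposals conflict at some state, and one response at that state refutes one of them.

Define
$$\mathcal T=\min\big\{NSA(S+A)+S^3(S+A)^3,\ \ S^2A(NA+A^2+S)\big\}.$$

**Proposition 4.** *If all estimates from Proposition 3(b) are correct, an improvement step takes $\tilde O(\mathcal T)$ expected operations.*

The proof is in Appendix C. We can now prove the main result.

**Theorem 5.** *Fix $p,q\in[1,\infty]$. For all radii and all $\lambda,\epsilon\in(0,1)$, a randomized algorithm computes a vector within $\epsilon$ of $v^*$, an $\epsilon$-optimal policy and $\epsilon$-worst-case distributions. With probability at least $0.99$, it succeeds within $\tilde O(\mathcal T)$ operations.*

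*Proof.* Let $\zeta=\epsilon/(12H)$. Theorem 1 and Proposition 4 give $v\in[0,H]^S$ with $\|v-v^*\|\le\zeta$. A union bound controls the estimates, and Markov's inequality controls the running time.

To obtain the strategies, take $w=v$ and $\mu=0$, and fix a state $s$. Put $\sigma=F(v)_s-v_s$. Then $|\sigma|\le2\zeta$ and
$$\sigma=\min_{x\in\Delta(A)}R_s(x)=\max_{z\in Z_s}\min_a\alpha_{sa}(z;v).$$
For a plan $z$, let $\operatorname{gap}(z)=\sigma-\min_a\alpha_{sa}(z;v)\ge0$.

Given a plan $z^0$, build the tables with $\xi=\zeta$. Apply Lemma 8 (Appendix B), with the same accuracy, to the advantage vectors of the responses. This gives a mixed action $\bar x$ and a mixture of lotteries. The mean $z^1$ of the mixture satisfies
$$\min_a\alpha_{sa}(z^1;v)\ge\tfrac12\min_a\alpha_{sa}(z^0;v)+\tfrac12R_s(\bar x)-2\zeta,$$
that is,
$$\operatorname{gap}(z^1)+\tfrac12\big(R_s(\bar x)-\sigma\big)\le\tfrac12\operatorname{gap}(z^0)+2\zeta.$$
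Both terms on the left are nonnegative. Starting from the zero plan, $O(\log(H/\zeta))$ repetitions give a plan with gap at most $5\zeta$ and a mixed action with $R_s(\bar x)\le\sigma+9\zeta\le11\zeta$. Over all states this costs $\tilde O(NS^2A+NSA^2+SA^3)$, which is $\tilde O(\mathcal T)$.

The worst-case Bellman operator of the resulting policy maps $v$ to at most $v+11\zeta\mathbf e$. Its fixed point is therefore at most $v+11H\zeta\mathbf e\le v^*+\epsilon\mathbf e$.

For nature, take at each state the uniform distribution on the $N$ arrays $(\hat y_{isa}-k_{ia}+g_{ia})_a$ of the final plan. It lies in the Wasserstein ball. The Bellman operator of the mean kernel maps $v$ to at least $v-7\zeta\mathbf e$, so its fixed point is at least $v^*-\epsilon\mathbf e$. ∎

**Remark 6.** The running time is nearly linear in $NS^2A$ when $A=\tilde O(S)$ and $N\ge S^4/A$. It is also nearly linear when $A=\tilde O(1)$ and $N\ge S$. We do not know whether the term $NSA^2$ can be removed for all $p$ and $q$ when $A$ is much larger than $S$.

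## 5 Lower bound for full sweeps

A natural route to nearly linear time would be to alternate a few sweeps over the kernels with the solution of small auxiliary problems. That route fails for one of the six distances of [7].

**Theorem 7.** *Let $p=1$, $q=\infty$ and $\lambda=1/2$. Let $\ell\ge8$ be a power of two and let $n\ge2$. There is a family of instances with*
$$N\le(\ell+1)n,\qquad S=A=O(\ell^3\log^2n),\qquad 1/\epsilon=O(N\ell^2\log\ell)$$
*and the following property. Suppose that the observed kernels are divided between two parties. Every randomized protocol that finds $v^*$ within $\epsilon$ with probability $2/3$, using at most $\ell/2$ messages, communicates $\Omega(n/\ell)-O(A\log N)$ bits.*

The proof is in Appendix D. Consider any method that sweeps over the kernels in order and carries a summary of $(SAL)^{O(1)}$ bits. It may also store arbitrary information next to each kernel, as the method of [7] stores its iterates. Two messages simulate one sweep. Taking $n$ to be a large constant power of $\ell$ shows that the method needs $\tilde\Omega(A^{1/3})$ sweeps. Our algorithm is consistent with this bound because most of its sweeps read only the tables and a few sampled entries.

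## References

[1] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.

[2] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[3] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

[6] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[7] J. Grand-Clément and C. Kroer. First-order methods for Wasserstein distributionally robust MDPs. *ICML*, 2021. arXiv:2009.06790.

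[8] C. P. Ho, M. Petrik and W. Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

[9] D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 1990.

[10] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[11] Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[14] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

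[16] OpenAI. Preprint on strongly polynomial linear programming and max-norm contractions, 2026. Cited through [6] and [20].

[17] C. Reisinger and Y. Zhang. Regularity and stability of feedback relaxed controls. *SIAM Journal on Control and Optimization*, 2021.

[18] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

[19] A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.

[20] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[21] W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

[22] H. Xu and S. Mannor. Distributionally robust Markov decision processes. *NeurIPS*, 2010.

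[23] I. Yang. A convex optimization approach to distributionally robust Markov decision processes with Wasserstein distance. *IEEE Control Systems Letters*, 2017.

[24] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.

[25] Z. Yu, L. Dai, S. Xu, S. Gao and C. P. Ho. Fast Bellman updates for Wasserstein distributionally robust MDPs. *NeurIPS*, 2023.

[26] H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

## A Proof of Theorem 1

**Correctness of EVALUATE.** Lowering $\mu$ to $\mu'\ge0$ raises $\alpha_{sa}(z;u)$ by an amount between $0$ and $(\mu-\mu')\Lambda\kappa_a(z)$. Witnesses therefore remain valid. By (3), the vector $V_\mu(w)+(\mu-\mu')\Lambda\mathbf e$ is a supersolution for $\mu'$. Hence
$$V_\mu(w)\le V_{\mu'}(w)\le V_\mu(w)+(\mu-\mu')\Lambda\mathbf e.\tag{4}$$

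The loop maintains a subsolution with $\|V_\mu(w)-v\|\le\mu/50$. This holds at the start. After an improvement step and the update from $\mu$ to $\mu'$, (4) bounds the distance by
$$\frac{3\mu}{200}+\frac{\mu}{400}=\frac{7\mu}{400}\le\frac{\mu'}{50},$$
because $\mu'\ge7\mu/8$. On exit, (4) gives $\|V_0(w)-v\|\le(\Lambda+1)\mu\le\eta$. The loop runs $\tilde O(1)$ times, and its output lies in $[0,H]^S$.

**Dependence on the top averages.** We claim that
$$\|V_0(w)-V_0(w')\|\le\lambda\|M(w)-M(w')\|.\tag{5}$$
Let $r=\|M(w)-M(w')\|$. For $g\ge0$, put $\gamma_j=j(g_{(j)}-g_{(j+1)})\ge0$, with $g_{(S+1)}=0$. Then $\sum_j\gamma_j=\mathbf e^\top g$. Let $g'$ be the permutation of $g$ that is ordered like $w'$. The rearrangement inequality and summation by parts give
$$g^\top w\le\sum_j\gamma_jM(w)_j\le\sum_j\gamma_jM(w')_j+r\,\mathbf e^\top g=g'^\top w'+r\,\mathbf e^\top g.$$

Permuting every $g_{ia}$ in this way turns a plan $z$ into a plan $z'$ with the same stopping probabilities. Moreover $\frac1N\sum_i\mathbf e^\top g_{ia}\le\kappa_a(z)$, because this average is at most $1$. Indicating the stopping values by a superscript, we get
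$$\alpha^w_{sa}(z;u)\le\alpha^{w'}_{sa}(z';u)+\lambda r\kappa_a(z')=\alpha^{w'}_{sa}(z';u-\lambda r\mathbf e).$$
Thus $V_0(w')+\lambda r\mathbf e$ is a supersolution for $w$. Exchanging $w$ and $w'$ proves (5).

**Reducing the dimension.** We have $C_m(r)\le Hr$ for all $r$. So $C_m(0)=0$, the vector $W(m)$ is nonincreasing and lies in $[0,H]^S$, and $M(W(m))_j=C_m(j)/j$. An upper convex hull computation finds $W(m)$ in $\tilde O(S)$ operations.

Minimality gives $C_m(r)\le C_{m'}(r)+r\|m-m'\|$. By (5), $\bar V$ is therefore $\lambda$-Lipschitz. The vector $W(M(v^*))$ is $v^*$ in sorted order, so (5) also gives $\bar V(M(v^*))=v^*$.

Order statistics are 1-Lipschitz. With $\omega_j=\underline j/j>1/2$,
$$|\Gamma_h(m)_j-\Gamma_{h'}(m')_j|\le\omega_j\|h-h'\|+(1-\omega_j)\|m-m'\|.$$
Hence $\Gamma_h$ is a $\frac12$-contraction. Applying the inequality at a coordinate where $m(h)$ and $m(h')$ differ most gives $\|m(h)-m(h')\|\le\|h-h'\|$. It follows that $h\mapsto\bar V(m(h))$ and $f$ are $\lambda$-Lipschitz.

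Let $h^*$ be the restriction of $M(v^*)$ to $\mathcal J$. Then $\Gamma_{h^*}$ fixes $M(v^*)$. Therefore $\bar V(m(h^*))=v^*$ and $f(h^*)=h^*$.

Iterating $\Gamma_h$ for $\lceil\log_2(H/\eta)\rceil$ steps, with error $\eta$ per step, finds $m(h)$ within $3\eta$. So one evaluation of $f$ takes $\tilde O(1)$ calls to EVALUATE. Since $|\mathcal J|=O(L)$, Fact A, after rescaling the cube, finds $h$ within $\zeta/2$ of $h^*$ using $\tilde O(1)$ evaluations. Computing $\bar V(m(h))$ within $\zeta/2$ finishes the proof. ∎

## B Proof of Proposition 3

We start with two subroutines.

**Lemma 8.** *Suppose that a procedure answers each $x\in\Delta(n)$ with a vector $a(x)\in[-K,K]^n$. With $\tilde O(n)$ calls and $\tilde O(n^3)$ further operations, one can find a queried point $\bar x$ and a convex combination $\bar a$ of the answers such that $\min_j\bar a_j\ge\bar x^\top a(\bar x)-\xi$.*

*Proof.* We may assume $\xi\le K$. If an answer is a multiple of $\mathbf e$, return it with its query. Otherwise run Fact B in the affine hull of the simplex. Answer a point outside the simplex with a facet, and a point $x$ inside it with $\{x':a(x)^\top(x'-x)\le0\}$.

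Let $\bar x$ minimize $x^\top a(x)$ among the queries, with value $\sigma$. Suppose that some $x'\in\Delta(n)$ had $a(x)^\top x'\le\sigma-\xi/2$ for all queries $x$. The simplex shrunk towards $x'$ by the factor $\xi/(4K)$ would then satisfy all the halfspaces. Fact B excludes this when its radius is chosen small enough. So the matrix game formed by the answers has value at least $\sigma-\xi/2$. Solving it to accuracy $\xi/2$ gives $\bar a$. ∎

The case $n=2$ lets us *dualize one constraint*. Suppose that we maximize a concave function $G$ over a convex set subject to a convex constraint $b\le0$, and that we can find $\xi$-maximizers of $G-\gamma b$ for $\gamma\in[0,\bar\gamma]$. Use the answers $(G,G-\bar\gamma b)$ at these maximizers, and average the maximizers with the weights from Lemma 8. At the resulting point, $G-\bar\gamma\max(b,0)$ is at least the constrained optimum minus $2\xi$. This solves the problem whenever a violation $b>0$ can be repaired at a loss of at most $\bar\gamma b$. For an affine constraint $b=0$, use $\gamma\in[-\bar\gamma,\bar\gamma]$ and the answers $(G+\bar\gamma b,G-\bar\gamma b)$.

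**Lemma 9.** *Let $G_1,\dots,G_n$ be concave $K$-Lipschitz functions on intervals $[0,D_j]\subseteq[0,K]$, each computable to any accuracy. For $\nu\in\{p,q\}$ and $r\ge0$, let*
$$G(r)=\max\Big\{\sum_jG_j(\rho_j):\ \|\rho\|_\nu\le r\Big\}.$$
*Then $G$ is concave, nondecreasing and $nK$-Lipschitz. A feasible $\xi$-maximizer can be found with $\tilde O(1)$ evaluations of each $G_j$ and $\tilde O(n)$ operations.*

*Proof.* Concavity and monotonicity are immediate. Together with $G(r)-G(0)\le nKr$, they give the Lipschitz bound.

A univariate Lipschitz concave function can be maximized by ternary search with $\tilde O(1)$ approximate evaluations. Indeed, if evaluations have error $\eta$, each discarded third lowers the maximum by at most $4\eta$. This settles $\nu=\infty$.

Let $\nu<\infty$. If $r\le\xi/(nK)$, return $0$. Otherwise dualize the constraint $b=\sum_j(\rho_j/r)^\nu-1\le0$. The Lagrangian separates into univariate problems. A violation is repaired by dividing $\rho$ by $1+b$, at a loss of at most $nK^2b$. ∎

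**Building the tables.** Let $G_{ia}(\rho)$ be the largest gain at $v$ of a move at $(i,s,a)$ of radius at most $\rho$. The gain is a sum of $2S$ univariate concave functions, each $K$-Lipschitz with $K=O(H\Lambda)$. So $G_{ia}$ is concave, nondecreasing and $2SK$-Lipschitz, with $G_{ia}(0)=0$.

A move within $\xi/4$ of $G_{ia}(\rho)$ can be found in $\tilde O(S)$ operations. Dualize $\mathbf e^\top k=\mathbf e^\top g$, and apply Lemma 9 on the box $0\le k\le\hat y_{isa}$, $0\le g\le\mathbf e$. To repair an imbalance, scale down the heavier of $k$ and $g$. This preserves the other constraints and loses at most $K$ times the imbalance.

Let $\rho^0$ be the radii of $z^0$. Choose $J=\tilde O(1)$ with $4SK2^{-J}\le\xi/4$. For each $(i,a)$, tabulate such a move at each radius
$$\max(\rho^0_{ia}+h,0),\qquad h\in\{0,\pm2,\pm1,\pm\tfrac12,\dots,\pm2^{-J}\}.$$
These radii include $0$. For each move, store its gain and the prefix sums of $k$.

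Let $\hat G_{ia}$ be the least concave nondecreasing majorant, on $[0,4]$, of the tabulated pairs of grid radius and gain. Its slopes lie in $[0,2SK]$. The value $\hat G_{ia}(\rho)$ is the expected gain of a mixture of at most two tabulated moves with expected radius at most $\rho$.

**Proof of (a).** For every $\rho\in[0,2]$,
$$\hat G_{ia}\Big(\frac{\rho^0_{ia}+\rho}2\Big)\ge\frac12G_{ia}(\rho^0_{ia})+\frac12G_{ia}(\rho)-\frac\xi2.\tag{6}$$
If $|\rho-\rho^0_{ia}|\ge2^{-J}$, some grid radius lies between the midpoint and $\rho$. At that radius, $G_{ia}$ is above its chord from $\rho^0_{ia}$ to $\rho$. Interpolating between that radius and $\rho^0_{ia}$ gives (6). Otherwise, use the radius $\max(\rho^0_{ia}-2^{-J},0)$ and the Lipschitz bound.

Now maximize $\frac1N\sum_{i,a}x_a\hat G_{ia}(\rho_{ia})$ over $\rho\in\mathcal R_s$ to accuracy $\xi/2$. This takes $\tilde O(NA)$ operations by two nested uses of Lemma 9: over actions with $\nu=q$, and over samples with $\nu=p$. The midpoint of $\rho^0$ and the radii of a plan attaining $R_s(x)$ is feasible. By (6), the resulting lottery satisfies (a).

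**Proof of (b).** The only unknown terms in $\alpha_s(z;u)$ are the products $k^\top(u-v)$ for the $O(NA)$ moves used by $z$. For each $k\ne0$, draw fresh indices $j$ with probabilities $k_j/\mathbf e^\top k$, using the prefix sums, and average $u_j-v_j$. Since $\|u-v\|\le100t$, Hoeffding's inequality shows that $\tilde O(1)$ draws estimate $k^\top(u-v)$ within $\frac t2\mathbf e^\top k$ with the required probability.

Subtract $\frac t2\mathbf e^\top k$ from each estimate and substitute it into $\alpha_s(z;u)$. Component $a$ of the result lies between $\alpha_{sa}(z;u)$ and $\alpha_{sa}(z;u)+t\kappa_a(z)$. Identity (3) gives (b). ∎

## C Proof of Proposition 4

Let $v$ be the input of the improvement step. Put
$$d=V_\mu(w)-v\in[0,\delta]^S,\qquad u^*=v+\tfrac13d-t\mathbf e,\qquad\xi=\frac t{16H}.$$
At each state, build the tables of Proposition 3 around the given witness $z^0_s$. This costs $\tilde O(NS^2A)$.

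**Near convexity.** The next lemma is the purpose of the entropy term.

**Lemma 10.** *Let $(z,u)$ be a finitely supported random pair, where $z$ is an array of moves at $s$ and $u$ lies in a fixed cube of side $2\delta$. Then*
$$\alpha_s(\mathbb Ez;\ \mathbb Eu-t\mathbf e)\ge\mathbb E\,\alpha_s(z;u).$$

*Proof.* Fix $i,a,j$, and let $k$ denote entry $j$ of $k_{ia}$. For a positive random variable $X$, the entropy inequality [4] states that
$$\mathbb E[XY]\le\mathbb E[X\log X]-\mathbb EX\log\mathbb EX+\mathbb EX\log\mathbb Ee^Y.$$
Take $X=k+\beta$ and $Y=(\mathbb Eu_j-u_j)/\mu$. Hoeffding's lemma gives $\log\mathbb Ee^Y\le\delta^2/(2\mu^2)=t/\mu$. Since $\psi(k)$ differs from $X\log X$ by an affine function,
$$\mathbb Ek\,\mathbb Eu_j-\mathbb E[ku_j]\le\mu\big(\mathbb E\psi(k)-\psi(\mathbb Ek)\big)+t(\mathbb Ek+\beta).$$
Sum over $i$ and $j$ with weight $\lambda/N$. All other terms of the advantage are affine in $(z,u)$, and $S\beta=1-\lambda$. We obtain
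$$\mathbb E\,\alpha_{sa}(z;u)\le\alpha_{sa}(\mathbb Ez;\mathbb Eu)+t\kappa_a(\mathbb Ez),$$
and (3) finishes the proof. ∎

**Valid inequalities.**

**Lemma 11.** *If $z$ is the response to $x\in\Delta(A)$ at $s$, then $x^\top\alpha_s(z;u^*)\ge0$.*

*Proof.* Let $z^*$ be a witness for $V_\mu(w)$ at $s$, and let $u'=v-d+2t\mathbf e$. With probability $1/2$, take the pair $(z^*,v+d)$. With probability $1/2$, take a draw from $z$ together with $u'$. Both vectors are within $\delta$ of $v$, and their mean is $v+t\mathbf e$. The mean array $\bar z$ is a plan. Lemma 10 gives
$$R_s(x)\ge x^\top\alpha_s(\bar z;v)\ge\tfrac12x^\top\alpha_s(z;u').$$
Since $z_s^0$ is a witness, Proposition 3(a) gives $x^\top\alpha_s(z;v)\ge\frac12R_s(x)-\xi$. Finally, $u^*=\frac43v-\frac13u'-\frac t3\mathbf e$. Using (3) and the fact that $\alpha_s$ is affine in $u$,
$$x^\top\alpha_s(z;u^*)\ge\frac43\Big(\frac12R_s(x)-\xi\Big)-\frac23R_s(x)+\frac t{3H}\ge0.\qquad∎$$

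We call the inequality $x^\top\alpha_s(z;\cdot)\ge0$ a *cut* at $s$. It has the form $u_s\le b+P^\top u$ with $P\ge0$ and $\mathbf e^\top P\le\lambda$. Its coefficients can be computed exactly in $\tilde O(NSA)$ operations.

**Two competing searches.** For a vector $U$ with $u^*\le U\le v+\delta\mathbf e$ and a nonempty set $I$ of states, let
$$\mathcal D=\Big\{u:\ v-\delta\mathbf e\le u\le U,\ \ \sum_{s\in I}(U_s-u_s)\le\tfrac12t|I|\Big\}.$$
This polytope contains the ball of radius $t/4$ around $U-\frac t4\mathbf e$.

**Lemma 12.** *In $\tilde O(\mathcal T)$ operations, one can find either*

*(i) a point $\bar u\in\mathcal D$ such that $\bar u-3t\mathbf e$ is a subsolution, with witnesses; or*

*(ii) $\tilde O(S)$ cuts whose intersection with $\mathcal D$ contains no ball of radius $\xi$.*

*Proof.* We give one procedure for each term in the definition of $\mathcal T$.

*First procedure.* Run two copies of Fact B. The *value search* proposes $u\in\mathbb R^S$. It uses radius $\xi$ and a box containing $\mathcal D$. The *certificate search* proposes, for each state, a vector $x_s\in\mathbb R^A$ and an affine function $f_s(u)=r_s+P_s^\top u$. Its dimension is $n=S(A+S+1)$, and we fix its radius and box below.

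Each round answers one search, and the other keeps its proposal. Apply the first rule that fits.

1. If $u\notin\mathcal D$, give the value search a violated inequality of $\mathcal D$.
2. If some $x_{sa}<0$, give the certificate search $x_{sa}\ge0$.
3. If $\sum_sf_s(u)\ge0$, give the certificate search $\sum_sf_s(u)\le0$.
4. Otherwise, choose $s$ with $f_s(u)<0$. Compute the response $z$ to $x_s/\|x_s\|_1$, or to any mixed action if $x_s=0$. Compute the estimate $\tilde\alpha$ at $u$.
   - If $x_s^\top\tilde\alpha<0$, give the value search the cut of this response. It excludes $u$, because $\alpha_s(z;u)\le\tilde\alpha$.
   - Otherwise, store the *record* $(z,u,\tilde\alpha)$ at $s$, and give the certificate search $f_s(u)\ge x_s^\top\tilde\alpha$. This is linear in its variables and excludes its proposal.

We also store the initial record $(z^0_s,v,0)$ at each state. Every record satisfies $\tilde\alpha\le\alpha_s(z;u-t\mathbf e)$. All entries of $\tilde\alpha$ and of points of $\mathcal D$ are bounded in absolute value by some $K=O(H\Lambda)$.

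If the value search stops, we have (ii). Suppose instead that the certificate search stops. Consider the linear program whose variables are $\tau\in\mathbb R$, $\bar u\in\mathcal D$, and a distribution over the records at each state $s$, with expectation $\mathbb E_s$:
$$\max\ \tau\quad\text{subject to}\quad\mathbb E_s\tilde\alpha\ge\tau\mathbf e,\qquad\pm(\bar u-\mathbb E_su)\ge\tau\mathbf e\qquad\text{for all }s.\tag{7}$$

We claim that its value exceeds $-\xi$. If not, the minimax theorem gives vectors $x_s\ge0$ and $P_s$, of total $\ell_1$ norm at most $1$, such that
$$\sum_s\big(x_s^\top\tilde\alpha^s+P_s^\top(\bar u-u^s)\big)\le-\xi$$
for every $\bar u\in\mathcal D$ and every choice of one record $(z^s,u^s,\tilde\alpha^s)$ per state. Set
$$r_s=\max_{\text{records at }s}\big(x_s^\top\tilde\alpha-P_s^\top u\big)+\frac\xi{2S}.$$
This certificate satisfies every answer it could have received from rules 3 and 4, with slack at least $\xi/(2S)$. Let $r'=\xi/(8Sn(K+1))$, and add $r'$ to every $x_{sa}$. The ball of radius $r'$ around the new point satisfies all answers and lies in $[-K-3,K+3]^n$. Running the certificate search with this radius and box gives a contradiction.

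Solve (7) to accuracy $\xi$, so that $\tau\ge-2\xi$. At state $s$, draw a record from its distribution, and then draw an array from the lottery of that record. Let $\bar z_s$ be the mean array, which is a plan. Lemma 10, applied with the vectors $u-t\mathbf e$, gives
$$\alpha_s(\bar z_s;\ \mathbb E_su-2t\mathbf e)\ge\mathbb E_s\tilde\alpha\ge-2\xi\mathbf e.$$
The advantage is 2-Lipschitz in $u$, and $\|\bar u-\mathbb E_su\|\le2\xi$. By (3),
$$\alpha_s(\bar z_s;\ \bar u-3t\mathbf e)\ge(t/H-6\xi)\mathbf e\ge0.$$
This is (i).

There are $\tilde O(n)$ rounds, each costing $\tilde O(NA+n)$ apart from forming cuts. Only $\tilde O(S)$ rounds form a cut, at cost $\tilde O(NSA)$ each. The two searches and (7) cost $\tilde O(n^3)$. To form the witnesses, first add up the weights of each tabulated move and then average the moves, at cost $\tilde O(nNA+NS^2A)$. The total is $\tilde O(NSA(S+A)+S^3(S+A)^3)$.

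*Second procedure.* Run only the value search, with rule 1. At a proposal $u\in\mathcal D$, compute all $\bar y_{sa}^\top u$. At every state, apply Lemma 8 to the procedure that maps $x$ to the estimate $\tilde\alpha$ of its response.

If some query has $x^\top\tilde\alpha<0$, give its cut to the value search. Otherwise each state has a mixture of responses with $\mathbb E\tilde\alpha\ge-\xi\mathbf e$. By concavity and (3), the mean of that mixture is a witness for $u-3t\mathbf e$, and we have (i).

There are $\tilde O(S)$ proposals, each costing $\tilde O(S^2A+NSA^2+SA^3)$. The total is $\tilde O(S^2A(NA+A^2+S))$. ∎

**The improvement step.** We maintain an upper bound $U\ge u^*$ and a vector $Y$ such that $Y-3t\mathbf e$ is a subsolution with known witnesses. Start from $U=v+\delta\mathbf e$ and $Y=v$. Let
$$I=\{s:U_s-Y_s>t\}.$$
While $I$ is nonempty, apply Lemma 12.

In case (i), replace $Y$ by $\max(Y,\bar u)$. Since $\bar u\in\mathcal D$, fewer than half of the states in $I$ have $U_s-\bar u_s>t$. So $|I|$ at least halves.

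In case (ii), consider the map whose coordinate $s$ is the minimum of $U_s$ and the right-hand sides $b+P^\top u$ of the cuts at $s$. It is a monotone contraction. Its fixed point $\hat u$ is the greatest vector below $U$ that satisfies the cuts. By Lemma 11, $\hat u\ge u^*\ge v-t\mathbf e$.

At $\hat u-\frac t8\mathbf e$, every cut has slack at least $t/(8H)=2\xi$. The ball of radius $\xi$ around this point therefore satisfies the cuts. It also lies between $\hat u-\frac t4\mathbf e\ge v-\delta\mathbf e$ and $U$. By (ii), it is not contained in $\mathcal D$, and hence
$$\sum_{s\in I}(U_s-\hat u_s)>\tfrac14t|I|.$$

Maximize $\mathbf e^\top u$ to accuracy $t/8$ subject to the cuts and $v-\delta\mathbf e\le u\le U$. This costs $\tilde O(S^3)$ and gives $\hat u-\frac t8\mathbf e\le u\le\hat u$. Replace $U$ by $\min(U,u+\frac t8\mathbf e)$. This keeps $U\ge u^*$ and lowers $\sum_{s\in I}U_s$ by at least $t|I|/8$.

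The set $I$ only shrinks, and each coordinate of $U$ can fall by at most $2\delta=200t$ in total. So $|I|$ halves within $O(1)$ applications of Lemma 12, and it is empty after $O(\log(2S))$ applications.

Return $v^+=\max(v,Y-3t\mathbf e)$. Then $v^+\ge U-4t\mathbf e\ge v+\frac13d-5t\mathbf e$, so
$$V_\mu(w)-v^+\le\Big(\frac23+\frac5{100}\Big)\delta\,\mathbf e\le\frac34\delta\,\mathbf e.\qquad∎$$

## D Proof of Theorem 7

**Pointer chasing.** Two parties each hold a map from $\{1,\dots,n\}$ to itself. Let $\pi_j$ be the first party's map for odd $j$ and the second party's map for even $j$. Set $u_0=1$ and $u_j=\pi_j(u_{j-1})$. Any randomized protocol with at most $\ell-1$ messages that computes the parity of $u_\ell$ with probability $2/3$ uses $\Omega(n/\ell)-O(\ell\log n)$ bits. This is Yehudayoff's strengthening [24] of a theorem of Nisan and Wigderson [15].

**A matrix game.** Let $D=\lceil\log_2n\rceil$, and take a prime $r$ between $2(\ell+1)D$ and $4(\ell+1)D$. Assign to each $u\le n$ the graph $T_u\subset\mathbb F_r^2$ of a different polynomial of degree less than $D$. Each graph has $r$ points, and two graphs share at most $r/(2(\ell+1))$ points.

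The columns are $\{1,\dots,\ell\}\times\mathbb F_r^2$, so $A=\ell r^2$. For $x\in\Delta(A)$, let $X_j(u)$ be the mass that $x$ puts on $\{j\}\times T_u$. Set $X_0(1)=1/\ell$ and $X_0(u)=0$ for $u\ne1$. The rows are the following linear functions on the simplex:
$$X_{j-1}(u)-X_j(\pi_j(u))\quad(1\le j\le\ell,\ u\le n),\qquad\qquad X_\ell(u)\quad(u\text{ odd}).$$
There are $N\le(\ell+1)n$ rows, and each is known to one of the parties. The value of the game is the minimum over $x$ of the largest row.

If $u_\ell$ is odd, the $\ell$ rows $(j,u_{j-1})$ and the row $X_\ell(u_\ell)$ sum to $1/\ell$. The value is then at least $1/(\ell(\ell+1))$.

If $u_\ell$ is even, spread mass $1/\ell$ uniformly on each set $\{j\}\times T_{u_j}$. The rows $(j,u_{j-1})$ vanish, and all other rows are at most $1/(2\ell(\ell+1))$.

Add $1$ to every entry and divide by $4$. This gives a matrix $G\in[0,\frac12]^{N\times A}$ whose entries have $B=\log_2\ell+2$ binary digits. Its value differs between the two cases by at least $1/(8\ell(\ell+1))$.

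**The DR-MDP.** All radii equal $\theta=1/(NB)$. There is a start state, there are $B$ low states $b=1,\dots,B$, and there are $A-B-1\ge B$ high states.

Outside the start state, every observed transition is a self-loop. High states have cost $1$, and low state $b$ has cost $1-(1+\theta)2^{-b}$. All values are at most $H=2$, so nature gains most by moving mass to high states. Equation (1) then gives value $2$ at high states and $2-2^{1-b}$ at low state $b$.

At the start state, observation $i$ under action $a$ puts mass $1/B$ on each low state $b$ for which digit $b$ of $G_{ia}$ is $1$. It puts the remaining mass on a high state. Its expected next value is $2-2G_{ia}/B$. Let the cost of action $a$ be $\frac1{NB}\sum_iG_{ia}$.

Since $q=\infty$, nature chooses one radius $\rho_i$ for all actions of observation $i$. Since $p=1$, the constraint is $\sum_i\rho_i\le N\theta=1/B$. Under action $a$, nature can remove at most $\rho_i$ from each low state in the support. This raises the expected next value by at most $2\rho_iG_{ia}$. Sending these amounts to distinct high states attains the bound. The value of the start state is therefore
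$$1+\min_{x\in\Delta(A)}\ \max_{\rho\ge0,\ \sum_i\rho_i\le N\theta}\ \frac1N\sum_i\rho_i(Gx)_i\ =\ 1+\theta\min_{x\in\Delta(A)}\max_i(Gx)_i.$$

Knowing this value within $\epsilon=\theta/(20\ell(\ell+1))$ determines the parity of $u_\ell$. Each party can build the kernels for its own rows. Two initial messages of $O(A\log N)$ bits exchange the column sums that define the costs, and one final message announces the parity. A protocol with $\ell/2$ messages thus solves pointer chasing with at most $\ell/2+3\le\ell-1$ messages, and the bound follows. ∎
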